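\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cF{\mathcal{F}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{The loss of optimally tuned naive mean field in infinite range image restoration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether naive mean field approximation, with its best hyper-parameters, restores as many pixels as the MPM (maximizer of the posterior marginals) estimate. We treat the infinite range model with Gaussian raw and parity check channels, and decode by the signs of the global minimizer of the mean field free energy. Whenever the parity check has signal-to-noise ratio $\lambda>0$, the limiting overlap stays below the MPM overlap, uniformly over all fixed hyper-parameters $\beta,\beta_m\ge0$, $h>0$. Replica symmetry of the decoder is not assumed. Among all odd monotone saturating output functions, only one, up to scale, can attain the MPM overlap, and it is not $\tanh$. As $\lambda\to0$, the smallest loss of the $\tanh$ decoder is $(C_*+o(1))\lambda^6$, with an explicit constant $C_*>0$.
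\end{abstract}

\maketitle

\section{Introduction}

The MPM estimate assigns to each pixel the sign of its posterior mean, and so maximizes the expected overlap with the original image. Nishimori \& Wong analyzed it in an infinite range model in which noisy pixels are sent together with a noisy parity check code \cite{NW}. Because posterior means are costly to sample, Shouno, Wada \& Okada \cite{SWO} replaced them by the outputs of a deterministic analog network, which obeys the naive mean field equation \cite{BSY,HT}.

Their replica calculation and simulations led to a striking conclusion. The two decoders differ when the hyper-parameters are badly chosen, but their peak overlaps appear to coincide. They inferred that a properly tuned analog network loses nothing. They left the effect of the shape of the output function for future study.

Later work has established several defects of naive mean field. For the parity check channel alone, known as $\mathbb Z_2$ synchronization, Ghorbani, Javadi \& Montanari showed that it reports spurious information when $1/2<\lambda<1$ \cite{GJM}. Fan, Mei \& Montanari proved that, for large $\lambda$, all its fixed points stay away from the posterior mean \cite[Theorem 1.3]{FMM}, while the Thouless--Anderson--Palmer (TAP) correction \cite{TAP} recovers that mean; see also \cite{CFM}. Qiu characterized naive mean field in linear regression under a convexity assumption \cite{Qiu}.

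These results do not decide whether the peaks coincide. The statements in \cite{GJM,FMM} concern the values of the outputs at the Bayesian temperature. Restoration needs only their signs, and three hyper-parameters are available to correct them. Moreover, these range over a region where the free energy is not convex and the replica symmetric equations of \cite{SWO} cannot be taken for granted.

In this paper we decide the question for the equilibrium state of the infinite range network, that is, the global minimizer of its free energy. For $\lambda>0$, Theorem~\ref{t:rigid} shows that optimal signs alone force an odd monotone saturating output function to contain the exact Onsager term. Theorem~\ref{t:gap} shows that the peak of the $\tanh$ network, over fixed $\beta,\beta_m\ge0$ and $h>0$, is strictly below the MPM overlap. Theorem~\ref{t:six} gives the difference as $\lambda\to0$. It is of sixth order, whereas the gain from the parity check is of second order.

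In \S\ref{s:model} we formulate the model and analyze the decision at one pixel. The main tool is Lemma~\ref{l:iso}: with probability bounded below, the equilibrium state is isolated from its competitors by any prescribed quadratic margin. This takes the place of replica symmetry. In \S\ref{s:results} we prove the three theorems.

\section{Model and Analysis}\label{s:model}

\subsection{Formulation of the problem}

For $a\in\mathbb R^N$ write $\bar a=N^{-1}\sum_ia_i$ and $\|a\|^2=a\cdot a/N$. The image $\xi\in\{\pm1\}^N$ has prior probability proportional to $\exp(\beta_sN\bar\xi^2/2)$, where $\beta_s\ge0$. Then $|\bar\xi|\to m_0$ in probability, where $m_0$ is the largest root of $m_0=\tanh\beta_sm_0$. Put $b=\beta_sm_0$. The receiver observes
\begin{equation}
 Y_{ij}=\frac\lambda N\xi_i\xi_j+W_{ij}\quad(i\ne j),\qquad y_i=\mu\xi_i+z_i .
\end{equation}
The matrices $Y,W$ are symmetric with zero diagonal. The variables $W_{ij}\sim N(0,1/N)$, $i<j$, and $z_i\sim N(0,1)$ are independent of each other and of $\xi$. In the notation of \cite{SWO}, $\lambda=J_0/J$ and $\mu=\tau_0/\tau$. We fix $\beta_s$ and $\mu>0$ throughout. The posterior mean is $m=\E[\xi\mid Y,y]$.

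An \emph{output function} is an odd nondecreasing function $g$ with $g(+\infty)=1$. Let $\Gamma$ be its graph with the jumps filled in, and let $\phi(x)=\sup_u\{ux-\int_0^ug\}$. For non-random $\beta,\beta_m\ge0$ and $h>0$, the \emph{equilibrium state} $s$ is the maximizer on $[-1,1]^N$ of minus the free energy,
\begin{equation}
 \Phi(x)=\frac\beta2x\cdot Yx+\frac{\beta_m}2N\bar x^2+h\,y\cdot x-\sum_i\phi(x_i).
\end{equation}
It is almost surely unique, because $hs$ is a subgradient of the convex function $y\mapsto\max\Phi$. It satisfies
\begin{equation}\label{e:nmf}
 \bigl(\beta(Ys)_i+\beta_m\bar s+hy_i,\ s_i\bigr)\in\Gamma .
\end{equation}
For $g=\tanh$ this is the naive mean field equation, and $s$ is the dominant saddle point of the analog model in \cite{SWO}. In that case $x^2/2\le\phi(x)\le\log2$. For $g=\sgn$ we obtain zero-temperature decoding. Dividing $\Phi$ by $h$ replaces $(\beta,\beta_m,h,g)$ by $(\beta/h,\beta_m/h,1,g(h\,\cdot))$ and leaves $s$ unchanged.

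The \emph{loss} is the expected MPM overlap minus the expected overlap of $\sgn s$:
\begin{equation}
 \ell_N=\frac1N\sum_i\E\,\xi_i(\sgn m_i-\sgn s_i)=\E\bigl[|m_1|-m_1\sgn s_1\bigr]\ge0,
\end{equation}
where $\sgn0=0$. The difference between the two peaks is
\begin{equation}
 \ell_*(\lambda)=\inf_{\beta,\beta_m\ge0,\ h>0}\ \liminf_{N\to\infty}\ell_N\qquad(g=\tanh).
\end{equation}

To control this infimum, we allow the parameters in the lemmas to depend on $N$, and $N$ to run along a subsequence. We always assume that $\lambda$ has a finite limit, possibly zero. Scalar formulas refer to the limiting parameters. ``With high probability'' means with probability tending to one; in this sense the operator norm of $W$ is $2+o(1)$. The letters $C,c_1$ denote positive constants that may change.

\subsection{The MPM decision at one pixel}

Let $X=\pm1$ have mean $m_0$, let $G$ be an independent standard Gaussian, and put
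\begin{equation}
 U_\gamma=b+\gamma X+\sqrt\gamma\,G,\qquad q(\gamma)=\E\tanh^2U_\gamma,\qquad M(\gamma)=\E|\tanh U_\gamma| .
\end{equation}
Then $\E[X\mid U_\gamma]=\tanh U_\gamma$, so $M(\gamma)$ is the best overlap in this scalar channel. The law of $U_\gamma$ has density $e^{-\gamma/2}\cosh u/\cosh b$ with respect to $N(b,\gamma)$. The heat equation therefore gives
\begin{equation}\label{e:deriv}
 q'(\gamma)=\E\sech^4U_\gamma,\qquad M'(\gamma)=\frac{e^{-\gamma/2-b^2/(2\gamma)}}{\sqrt{2\pi\gamma}\,\cosh b}>0 .
\end{equation}
For $Z\sim N(0,\gamma)$, the variable $|b+Z|$ is stochastically larger than $|Z|$. Hence
\[
 \E[\sinh(b+Z)\tanh(b+Z)]\ge\E[Z\tanh Z]=\gamma\,\E\sech^2Z>\gamma\,\E\sech^3(b+Z).
\]
This says that $q>\gamma q'$, so $q(\gamma)/\gamma$ decreases. Thus $\gamma=\mu^2+\lambda^2q(\gamma)$ has a unique root $\gamma_*$, and
\begin{equation}\label{e:root}
 \gamma-\mu^2-\lambda^2q(\gamma)\ \text{ has the sign of }\ \gamma-\gamma_* .
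\end{equation}
We write $q_*=q(\gamma_*)$.

Let $\cF$ be generated by the observations that do not involve pixel $1$, and let $m'_j=\E[\xi_j\mid\cF]$ for $j\ge2$. Vectors on these sites are extended by zero at site $1$. Put $\zeta=\sgn\bar y$ and $\zeta'=\sgn\sum_{j\ge2}y_j$. With high probability $\zeta=\zeta'$, and $\zeta\bar\xi\to m_0$ in probability. With $Y_1$ the first row of $Y$, the cavity field of the posterior is
\begin{equation}
 U=\zeta'b+\mu y_1+\lambda Y_1\cdot m'=\mu z_1+U^\circ .
\end{equation}
Here $U^\circ$ is tight and independent of $z_1$. The following lemma is a standard cavity computation \cite{Tal}, adapted to our prior.

\begin{lemma}\label{l:post}
In probability, $\|m-m'\|\to0$, $\artanh m_1-U\to0$, and
\begin{equation}\label{e:tap}
 \lambda(Ym)_1+\mu y_1+\zeta b-\artanh m_1-\lambda^2(1-q_*)m_1\to0 .
\end{equation}
The empirical law of the $\zeta m_i$ converges in probability to the law of $\tanh U_{\gamma_*}$. In particular the MPM overlap tends to $M(\gamma_*)$, and
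\begin{equation}\label{e:loss}
 \ell_N\ge\E\bigl[|\tanh U|\,;\,Us_1\le0\bigr]-o(1).
\end{equation}
\end{lemma}

\begin{proof}
For a prior $\pi$ put
\[
 f^\pi(\xi)=\frac1N\E_{W,z}\log\sum_\sigma\pi(\sigma)e^{\lambda\sigma\cdot Y\sigma/2+\mu y\cdot\sigma}-\frac{\lambda^2}4-\frac{\mu^2}2 .
\]
We use the following known formula (\cite[Theorem 2.1]{Mou}, in its Hopf--Lax form; see also \cite{DAM,LM}). If $\pi$ is the product prior with mean $m_0$ and $\xi\sim\pi$, then
\begin{equation}\label{e:free}
 \E f^\pi(\xi)\to\max_{r\ge0}\Bigl\{\frac12\int_0^{\mu^2+\lambda^2r}q(\gamma)\,d\gamma-\frac{\lambda^2r^2}4\Bigr\}.
\end{equation}
By positivity of relative entropy, the true prior maximizes $\E f^\pi(\xi)$ over $\pi$. Hence symmetrizing the product prior under $\xi\to-\xi$ changes the left side by at most $N^{-1}\log2$. For an exchangeable symmetric prior, $f^\pi$ is a uniformly Lipschitz function of $|\bar\xi|$. Using the maximizing property in both directions, we see that (\ref{e:free}) holds for every such prior with $|\bar\xi|\to m_0$. This includes our prior and its marginal on $N-1$ sites.

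Let $R=\sigma^1\cdot\sigma^2/N$ be the overlap of two posterior samples. The derivatives of $\E f^\pi$ in $\mu^2$ and $\lambda^2$ are $\E R/2$ and $\E R^2/4+O(1/N)$. Both are nondecreasing in both variables, since better observations increase second moments of conditional means. The derivatives of the limit are $q_*/2$ and $q_*^2/4$. By convexity and monotonicity, $\E R\to q_*$ and $\limsup\E R^2\le q_*^2$, also when $\lambda$ varies with $N$. So $R\to q_*$ in $L^2$, for both the full and the cavity posterior. Consequently $\|m\|^2$, $\|m'\|^2$ and $\xi\cdot m'/N$ tend to $q_*$, and $\E\|m-m'\|^2=\E\|m\|^2-\E\|m'\|^2\to0$.

Write $\langle\cdot\rangle'$ for the cavity posterior, and put $Z(\sigma)=Y_1\cdot(\sigma-m')$. Relative to $\langle\cdot\rangle'$, the full posterior gives $(\sigma_1,\sigma)$ a weight proportional to
\[
 \frac{\exp[\sigma_1(\beta_s\bar\sigma-\zeta'b)]}{\cosh\beta_s\bar\sigma}\,\exp[\sigma_1U+\lambda\sigma_1Z(\sigma)].
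\]
The first factor is bounded and tends to a constant in probability. Suppose for the moment that $(Y_1,y_1)$ is pure noise. For two samples, $Z(\sigma^1)$ and $Z(\sigma^2)$ converge to independent $N(0,1-q_*)$ variables. Computing second moments, we get $\langle f(Z)\rangle'\to\E f(\sqrt{1-q_*}\,G)$ for continuous $f$ of at most exponential growth. Taking $f(Z)=e^{\pm\lambda Z}$ and $Ze^{\pm\lambda Z}$ gives
\[
 m_1-\tanh U\to0,\qquad (Ym)_1-Y_1\cdot m'-\lambda(1-q_*)m_1\to0 .
\]
The true law of the data has a density with second moment at most $e^{\lambda^2+\mu^2}$ relative to this law. So both limits hold under the true law, and (\ref{e:tap}) follows.

Given $\cF$ and $\xi$, the variable $\zeta'U$ is Gaussian with mean $b+\gamma_*\zeta'\xi_1+o(1)$ and variance $\gamma_*+o(1)$. Also $\E[\zeta'\xi_1\mid\cF]\to m_0$. So its law given $\cF$ converges to that of $U_{\gamma_*}$. For Lipschitz $f$, the average $A=N^{-1}\sum_if(\zeta m_i)$ is within $o(1)$ in probability of an $\cF$-measurable variable. Therefore $\E A\to\E f(\tanh U_{\gamma_*})$ and $\E A^2=\E[f(\zeta m_1)A]=(\E A)^2+o(1)$.
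\end{proof}

\subsection{The analog decision at one pixel}

In this subsection $h=1$, and $y$ as an argument means $(y_2,\dots,y_N)$. Let $\Phi'_y$ be $\Phi$ restricted to $x_1=0$, with maximum $H(y)$ and maximizer $s'$. Put
\[
 p=\beta Y_1+\beta_m\one/N,\qquad u=y_1+p\cdot s',\qquad \Delta=H(y+p)+H(y-p)-2H(y).
\]
The maximum of $\Phi$ at fixed $x_1=t$ is $H(y+tp)+ty_1$ plus an even function of $t$. By convexity,
\[
 tu\le H(y+tp)-H(y)+ty_1\le tu+|t|\Delta\qquad(|t|\le1).
\]
Comparing $t$ with $-t$, we obtain
\begin{equation}\label{e:decide}
 2|u|>\Delta\quad\Longrightarrow\quad us_1\ge0 .
\end{equation}

The noise $z+\beta W_1$ has the law of $\sqrt{1+\beta^2/N}\,z$. So, given $\xi$, any function $H$ that is $1$-Lipschitz for the norm $\sum_j|y_j|$ satisfies
\begin{equation}\label{e:smooth}
 \E H(y+\beta W_1)-\E H(y)\le\beta^2/2 .
\end{equation}
This controls $\Delta$ for a typical row $Y_1$. We shall also need atypical rows, which could favor a state far from $s'$. For $K>0$ define
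\[
 D_K(w)=\max_x\bigl\{\Phi'_y(x)-\Phi'_y(s')+K\|x-s'\|^2+\beta w\cdot(x-s')\bigr\}\ge0 .
\]
Let $\mathcal E_K\in\cF$ be the event $\E_{W_1}D_K(W_1)\le\beta^2$. Note that the bound $\beta^2$ does not depend on $K$.

\begin{lemma}\label{l:iso}
For every $K$, $\liminf_N\P(\mathcal E_K)\ge\frac12e^{-2K}$.
\end{lemma}

The proof shifts the disorder at bounded cost in probability, in the spirit of \cite{Cha19}. Here the shift follows a maximizer, and convexity controls its Jacobian.

\begin{proof}
Condition on $\xi$ and on the couplings among the sites $j\ge2$. Let $H_K(y)$ be the maximum of $\Phi'_y(x)+K\|x\|^2$, and $x(y)$ its almost everywhere unique maximizer. Put $y^+=y+2Kx(y)/N$. Then
\[
 \Phi'_{y^+}(x)+K\|x-x(y)\|^2=\Phi'_y(x)+K\|x\|^2+K\|x(y)\|^2 .
\]
Hence, for the data $y^+$, we have $s'=x(y)$ and
\[
 D_K(w)=H_K(y+\beta w)-H_K(y)-\beta w\cdot x(y).
\]
Let $A$ be the set of $y$ for which $y^+\in\mathcal E_K$ and $\sum_j|z_j|\le N$. By (\ref{e:smooth}) for $H_K$ and Markov's inequality, $A$ has probability at least $1/2-o(1)$.

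Since $x(y)$ is the gradient of a convex function, the map $y\mapsto y^+$ does not decrease distances. It is therefore injective and does not decrease Lebesgue measure. On $A$, the Gaussian density at $y^+$ is at least $e^{-2K-2K^2/N}$ times that at $y$. So the image of $A$ has probability at least $\frac12e^{-2K}-o(1)$.
\end{proof}

\subsection{Weak couplings}

For $g=\tanh$ and $\beta<1/2$ we can justify the replica symmetric equations. We write them in a form that survives the limit $h\to0$. Put $g_\kappa(w)=\kappa^{-1}\tanh\kappa w$ and $g_0(w)=w$. The equations are
\begin{gather}
 V=B+cX+\sqrt{k^2+\beta^2Q}\;G,\qquad F=g_\kappa(V+\omega F),\notag\\
 Q=\E F^2,\qquad t=\E XF,\qquad \omega=\beta^2\,\E\frac{dF}{dV}\in[0,\tfrac12],\label{e:rs1}\\
 c=k\mu+\beta\lambda t,\qquad B=\beta_m\E F,\qquad \kappa k=h,\label{e:rs2}
\end{gather}
with $\kappa,k\ge0$ and $(k,c,B)\ne0$. If $h>0$ we can rescale to $\kappa=1$, $k=h$, which gives the equations of \cite{SWO}.

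In the next lemma we replace $(\xi,z)$ by $(-\xi,-z)$ when $\bar\xi<0$. This reverses $s$ and preserves the overlap.

\begin{lemma}\label{l:rs}
Let $g=\tanh$, and let $\beta,\beta_m,h$ have finite limits, with $\lim\beta<1/2$. Then the pair $(N^{-1}\sum_i\xi_i\sgn s_i,\ \beta_m\bar s)$ approaches in probability a compact set of pairs $(\E X\sgn V,\ \kappa B)$ given by solutions of (\ref{e:rs1}) and (\ref{e:rs2}).
\end{lemma}

\begin{proof}
Define $\kappa>0$ and a unit vector $(k,c,B)$ by
\begin{equation}\label{e:scale}
 \kappa\,(k,c,B)=(h,\ h\mu+\beta\lambda\,\xi\cdot s/N,\ \beta_m\bar s).
\end{equation}
The random point $\theta=(\beta,\kappa,k,c,B)$ stays in a compact set. The vector $w=\kappa^{-1}\artanh s$ solves
\begin{equation}\label{e:contr}
 w=\beta Wg_\kappa(w)+e,\qquad e=kz+c\xi+B\one,
\end{equation}
up to an error of norm $O(\|w\|/N)$. With high probability the right side is a contraction, uniformly in $\theta$. So it suffices to construct approximate solutions.

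Fix a deterministic $\theta$ with $\beta,k>0$. For $\omega\le1/2$, the function $F(V)$ is $2$-Lipschitz and vanishes at zero. Since $4\beta^2<1$, Brouwer's theorem gives a solution of (\ref{e:rs1}) with $Q\le C$. Take an independent $x^0$ with i.i.d.\ $N(0,\beta^2Q)$ entries, and iterate
\[
 x^{n+1}=\beta WF^n-\omega F^{n-1},\qquad F^n=F(x^n+e),\quad F^{-1}=0 .
\]
We apply state evolution \cite{Bol,BM,JM}. For each $n$, the empirical law of $(\xi,z,x^0,\dots,x^n)$ converges together with its second moments. In the limit the $x^j$ are centered, jointly Gaussian and independent of $(\xi,z)$, with $\E x^{j+1}x^{l+1}=\beta^2\E F^jF^l$. Thus each has variance $\beta^2Q$, and
\[
 \E(x^{n+1}-x^n)^2\le4\beta^2\,\E(x^n-x^{n-1})^2 .
\]
The vector $w^n=x^n+e+\omega F^n$ has $g_\kappa(w^n)=F^n$. Its residual in (\ref{e:contr}) is $x^{n+1}-x^n+\omega(F^{n-1}-F^n)$, which is small for large $n$. The empirical law of $(\xi,w^n)$ tends to that of $(X,V+\omega F)$.

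These limit laws have uniformly Gaussian tails, so the residual remains small in a neighborhood of $\theta$ of uniform size. A finite net of values of $\theta$ therefore covers the random value (\ref{e:scale}). As the net is refined, every limit point satisfies (\ref{e:rs1}), and (\ref{e:scale}) gives (\ref{e:rs2}).

Finally, $V+\omega F$ has the sign of $V$. Also $\P(V=0)=0$, because $k^2+\beta^2Q=0$ forces $c=0$ and $|B|=1$. So the overlap passes to the limit.
\end{proof}

If $k^2+\beta^2Q=0$ or $c\le0$, then $\E X\sgn V\le m_0=M(0)$. Otherwise put $\gamma=c^2/(k^2+\beta^2Q)$. Then $V=\alpha(U_\gamma+\delta)$ for some $\alpha>0$ and $\delta\in\mathbb R$, and $\E X\sgn V\le M(\gamma)$. Expanding $c^2=(k\mu+\beta\lambda t)^2$ gives the identity
\begin{gather}
 \gamma=\mu^2+\lambda^2q(\gamma)-\lambda^2e_1-e_2,\label{e:ident}\\
 e_1=q(\gamma)-\frac{t^2}Q=\min_a\E(\tanh U_\gamma-aF)^2,\qquad
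 e_2=\frac{(\mu\beta Q-\lambda kt)^2}{Q(k^2+\beta^2Q)} .\notag
\end{gather}
In particular $\gamma\le\gamma_*$, by (\ref{e:root}). The term $e_1$ measures the error in the shape of the output, and $e_2$ the error in weighting the two channels.

\subsection{Small weight on the raw code}

One more regime escapes both Lemma~\ref{l:rs} and the normalization $h=1$. In it, the equilibrium state lies near a small set that does not depend on $z$, and so it disregards even very reliable pixels.

\begin{lemma}\label{l:small}
Let $g=\tanh$, $\beta\to\beta_\infty\in[1/2,\infty]$, $\beta_m=O(\beta)$ and $1/N\le h/\beta\to0$. Then $\liminf\ell_N>0$.
\end{lemma}

\begin{proof}
\emph{Step 1: the size of $s$.} We claim that, for some $\delta_0\in(0,1)$,
\begin{equation}\label{e:size}
 \frac h{\beta\|s\|}\to0\ \text{ in probability},\qquad
 \frac1N\sum_i|s_i|\ge\delta_0\|s\|\ \text{ with high probability}.
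\end{equation}
Suppose $\beta_\infty=\infty$. With high probability $\max_{\sigma\in\{\pm1\}^N}\sigma\cdot W\sigma\ge c_1N$, so $\Phi(s)\ge c_1\beta N/3$. Also $\Phi(s)\le C\beta N(\|s\|^2+h/\beta)$. So $\|s\|$ is bounded below, and both claims follow from $|s_i|\le1$.

Suppose $\beta_\infty<\infty$, so that $h\to0$. Let $\Pi$ project onto the eigenvalues $x$ of $W$ with $|1-\beta_\infty x|\le\eta$, and put $w=\Pi z$. By the semicircle law, $w\cdot z/N=\|w\|^2\to\nu\ge c_1\eta^{3/2}$ for small $\eta$. Also $w\cdot\xi/N\to0$, $\bar w\to0$ and $\E w_i^4\le3$. With $a=\artanh s$, equation (\ref{e:nmf}) reads
\[
 hz=(s-\beta Ws)+(a-\tanh a)-(h\mu+\beta\lambda\,\xi\cdot s/N)\xi-\beta_m\bar s\one+\beta\lambda s/N .
\]
On the event $\|s\|\le Lh$ we have $\|a\|=O(h)$. Take the scalar product with $w/(Nh)$. Since $|a_i-\tanh a_i|\le|a_i|\min(1,a_i^2)$, the second term contributes at most
\[
 h^{-1}\|a\|^{3/2}\Bigl(\frac1N\sum_iw_i^4\Bigr)^{1/4}\to0 .
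\]
We obtain $\nu\le\eta L\sqrt\nu+o(1)$, which is false for small $\eta$. Thus $\P(\|s\|\le Lh)\to0$ for every $L$, which is the first claim.

If $x=s/\|s\|$ has $\sum_i|x_i|\le\delta_0N$, then $\Phi(s)\ge0$ and $\phi(s_i)\ge s_i^2/2$ give
\[
 1\le\beta\,x\cdot Wx/N+C\delta_0^2+o(1).
\]
By the Sudakov--Fernique inequality and Gaussian concentration, the supremum of $x\cdot Wx/N$ over such $x$ is at most $3L\delta_0+3\,\E[G^2;|G|>L]^{1/2}+o(1)$, for every $L$. Taking $L$ large and then $\delta_0$ small proves the second claim.

\emph{Step 2: a small net independent of $z$.} For $r=1,\frac12,\frac14,\dots$ put
\[
 S_r=\{x\in[-1,1]^N:r/2\le\|x\|\le r\},\qquad\epsilon_r=h/(\beta r).
\]
By (\ref{e:size}), we need only consider shells whose $\epsilon_r$ is below some deterministic $o(1)$. There are $O(\log N)$ of them. Let $T_r$ be the set of points of $S_r$ at which $\Phi(x)-hy\cdot x$ is within $ChrN$ of its maximum on $S_r$. These sets depend only on $(\xi,W)$, and with high probability one of them contains $s$.

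We perturb by an independent copy $\tilde W$, as in the study of disorder chaos \cite{Cha14}. The matrix $W+\sqrt{\epsilon_r}\,\tilde W$ has the law of $\sqrt{1+\epsilon_r}\,W$, so the expected maximum on $S_r$ rises by at most $C\epsilon_r\beta r^2N$. Since $hr=\epsilon_r\beta r^2$, it follows that
\[
 \E\max_{x\in T_r}x\cdot\tilde Wx\le C\sqrt{\epsilon_r}\,r^2N .
\]
Add an independent $N(0,2/N)$ diagonal to $\tilde W$, at a cost $Cr^2\sqrt{N\log N}$. The increments of this Gaussian process then have variance at least $N\|x-x'\|^2\|x+x'\|^2$. Fix $\eta>0$, and take a maximal family in $T_r$ whose distinct members satisfy $\|x\pm x'\|\ge\eta r$ for both signs. By Sudakov's minoration, its size $n_r$ obeys
\[
 \E\sqrt{\log n_r}\le C\eta^{-2}\bigl(\sqrt{N\epsilon_r}+\sqrt{\log N}\bigr).
\]
The sum over $r$ is $o(\sqrt N)$. These families and their negatives therefore form a net, independent of $z$, which has size $e^{o(N)}$ with high probability. If $s\in T_r$, some point $x$ of the net for that shell has $\|s-x\|\le\eta r$.

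\emph{Step 3: wrong decisions.} Put $\delta_1=\delta_0^2/8$. By (\ref{e:size}) and the Cauchy--Schwarz inequality, at least $2\delta_1N$ sites have $|s_i|\ge2\delta_1r$. Choose $L>0$ with $\P(|U^\circ|>\mu L-1)\le\delta_1/20$. Put $p_L=\P(G\le-L)$, and choose $\eta$ with $(\eta/\delta_1)^2\le\delta_1p_L/4$.

At most $\delta_1p_LN/4$ sites have $|s_i-x_i|\ge\delta_1r$. So $I=\{i:|x_i|\ge\delta_1r\}$ has at least $\delta_1N$ elements. By Hoeffding's inequality and a union bound over the net, with high probability at least $\delta_1p_LN/2$ sites of $I$ have $z_i\sgn x_i\le-L$. Hence, by exchangeability,
\[
 \P(z_1\sgn s_1\le-L)\ge\delta_1p_L/4-o(1).
\]
On the other hand, $\P(|z_1|\ge L,\ |U^\circ|>\mu L-1)\le\delta_1p_L/10$. So $|U|\ge1$ and $Us_1<0$ with probability at least $\delta_1p_L/10$ for large $N$. Now use (\ref{e:loss}).
\end{proof}

\section{Results}\label{s:results}

\subsection{The output function is determined by the signs}

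\begin{theorem}\label{t:rigid}
Normalize $h=1$. Let $\lambda,\beta,\beta_m$ and the output function $g$ be fixed, and suppose that $\liminf\ell_N=0$. Then $\beta=\lambda/\mu$. If $\lambda>0$, then also $\beta_mm_0=b/\mu$ and
\begin{equation}\label{e:gstar}
 g^{-1}(x)=\frac1\mu\bigl[\artanh x+\lambda^2(1-q_*)x\bigr],\qquad-1<x<1 .
\end{equation}
The same conclusions hold for the limits if the parameters converge to finite values and the output functions converge to an output function $g$ at its continuity points.
\end{theorem}

\begin{proof}
Pass to a subsequence with $\ell_N\to0$. Put $d=\beta s'-(\lambda/\mu)m'$, so that
\begin{equation}\label{e:diff}
 u-U/\mu=Y_1\cdot d+\beta_m\bar s'-\zeta'b/\mu .
\end{equation}
Fix $\rho>0$. We first show that the two decoders disagree with conditional probability bounded below on $\mathcal E_K\cap\{\|d\|\ge\rho\}$, for suitable $K$. On this event, let $\tilde\P$ be the conditional law given $\cF$ under which
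\[
 Y_1=W_1+\frac vN,\qquad y_1=z_1-L-\frac{\lambda\,v\cdot m'}{\mu N},\qquad v=\frac{2Ld}{\|d\|^2}.
\]
Under $\tilde\P$, both $U/\mu+L$ and $u-L$ have second moments bounded independently of $L,K,\rho$. Moreover, using $Ax\le Kx^2+A^2/(4K)$,
\[
 \Delta\le D_K(W_1)+D_K(-W_1)+\frac{(2\beta L/\rho+\beta_m)^2}{2K}.
\]
On $\mathcal E_K$ the first two terms have total mean at most $2\beta^2$. Choose $L$ large, and then $K$ so that the last term is at most $1$. By (\ref{e:decide}), the event $\mathcal B=\{s_1\ge0,\ U\le-1\}$ has $\tilde\P(\mathcal B)\ge1/2$.

Given $\cF$ and $\xi$, the vector $(\sqrt NY_1,y_1)$ is Gaussian with identity covariance under both the true law and $\tilde\P$. The two means are within a Euclidean distance $r$ that does not depend on $N$. The Cauchy--Schwarz inequality gives $\P(\mathcal B\mid\cF,\xi)\ge e^{-r^2}/4$. By (\ref{e:loss}), $\P(\mathcal E_K,\|d\|\ge\rho)\to0$. Lemma~\ref{l:iso} now yields
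\begin{equation}\label{e:close}
 \liminf\P(\|d\|<\rho)>0\qquad\text{for every }\rho>0 .
\end{equation}

If $\beta=0$, then $\|d\|\to\lambda\sqrt{q_*}/\mu$. So $\lambda=0$, and we are done. If $\beta>0$, put
\[
 a=\frac\lambda{\mu\beta},\qquad\Lambda(x)=\frac{\artanh x+\lambda^2(1-q_*)x-b}\mu+a\beta_mm_0 .
\]
Let $\chi(x)$ be the distance from $(\Lambda(x),ax)$ to $\Gamma$, truncated at $1$. On $\{\|d\|<\rho\}$ we have $\|s'-am\|\le\rho/\beta+o(1)$. Insert this into (\ref{e:nmf}) for $s'$, and use (\ref{e:tap}), which holds at all but $o(N)$ sites. We get
\[
 \frac1N\sum_i\chi(\zeta m_i)\le C\rho+o(1),
\]
with errors in probability. This remains true for varying output functions, since their filled graphs converge locally to $\Gamma$.

The left side converges in probability to the constant $\E\chi(\tanh U_{\gamma_*})$. By (\ref{e:close}) this constant is zero. So $(\Lambda(x),ax)\in\Gamma$ for all $x\in(-1,1)$. As $\Lambda$ is an increasing homeomorphism onto $\mathbb R$, we have $g=a\Lambda^{-1}$. Now $g(+\infty)=1$ gives $a=1$, and $g(0)=0$ gives $\beta_mm_0=b/\mu$.
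\end{proof}

The exception (\ref{e:gstar}) does occur. It is the TAP equation with the Onsager term absorbed into the output function, so $m$ solves it approximately, by (\ref{e:tap}). For example, when $\beta_s=\beta_m=0$ and $\lambda\le1/3$, the equation is a contraction with high probability. Then $\|s-m\|\to0$ and $\ell_N\to0$.

\subsection{Tuning does not close the gap}

\begin{theorem}\label{t:gap}
For all $\lambda>0$, $\mu>0$ and $\beta_s\ge0$, we have $\ell_*(\lambda)>0$.
\end{theorem}

\begin{proof}
We prove the following statement, which is also needed below. Let $g=\tanh$, and let the parameters depend on $N$ with $\beta\le Nh$. Then
\begin{equation}\label{e:compact}
 \ell_N\to0\quad\Longrightarrow\quad\lambda\to0,\quad\beta=o(1+h),\quad\beta_m=O(1+h).
\end{equation}
This implies the theorem: if $\ell_*(\lambda)=0$, take a minimizing sequence of hyper-parameters and a suitable large $N$ for each. Passing to subsequences, there are four cases.

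(i) Suppose $\beta_m/(1+\beta+h)\to\infty$. Then $\Phi(s)\ge\Phi(\one)$ gives $|\bar s|\to1$. The overlap is at most $m_0+o(1)$, and $m_0<M(\gamma_*)$. This is impossible, so from now on $\beta_m=O(1+\beta+h)$.

(ii) Suppose $1+\beta=O(h)$. Divide $\Phi$ by $h$. The parameters are then bounded, and the output functions converge to $\sgn$ or to $\tanh(h_\infty\,\cdot)$ with $h_\infty>0$. Neither has the form (\ref{e:gstar}) with $\lambda>0$. Theorem~\ref{t:rigid} gives $\lambda\to0$ and $\beta/h\to0$.

(iii) Suppose $h\to0$ and $\lim\beta<1/2$. Lemma~\ref{l:rs} gives a solution with $\E X\sgn V\ge M(\gamma_*)$. Then $\gamma=\gamma_*$, and (\ref{e:ident}) gives $\lambda^2e_1=e_2=0$. If $k=0$ then $e_2=\mu^2$. So $k>0$, and hence $\kappa=0$. Now $F$ is linear in $V$, so $e_1>0$ and $\lambda=0$ in the limit. Finally $e_2=0$ gives $\beta=0$ in the limit.

(iv) Suppose $h=o(\beta)$ and $\lim\beta\ge1/2$. This is excluded by Lemma~\ref{l:small}.
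\end{proof}

\subsection{Size of the gap}

Put $U_\mathrm{r}=U_{\mu^2}$, the scalar channel of the raw code, and let $T=\tanh U_\mathrm{r}$ and $q_0=\E T^2$. Define
\begin{equation}\label{e:R}
 \mathcal R=\min_{a,a'\in\mathbb R}\E\bigl[T^3-aU_\mathrm{r}(1-T^2)-a'T\bigr]^2 .
\end{equation}
The three functions are linearly independent, so $\mathcal R>0$. It measures the part of the Onsager term that a change of gain and of scale cannot imitate.

\begin{theorem}\label{t:six}
Fix $\mu>0$ and $\beta_s\ge0$. As $\lambda\to0$,
\begin{equation}
 \ell_*(\lambda)=(C_*+o(1))\lambda^6,\qquad
 C_*=\frac{e^{-\mu^2/2-b^2/(2\mu^2)}}{\sqrt{2\pi}\,\mu\cosh b}\,(1-q_0)^2\,\mathcal R .
\end{equation}
\end{theorem}

\begin{proof}
We use solutions of (\ref{e:rs1}) and (\ref{e:rs2}) with $\kappa=1$, $k=h$ and $V=\alpha(U_\gamma+\delta)$. Since $0\le q'\le1$, identity (\ref{e:ident}) gives
\begin{equation}\label{e:def}
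 \gamma_*-\gamma=(1+O(\lambda^2))(\lambda^2e_1+e_2).
\end{equation}
Suppose that $\gamma\to\mu^2$, $\alpha\to1$, $\omega\sim(1-q_0)\lambda^2$ and $\delta=o(\lambda^2)$. With $T_\gamma=\tanh U_\gamma$, Taylor's formula in $L^2$ gives
\[
 F=T_\gamma+(1-T_\gamma^2)\bigl[(\alpha-1)U_\gamma+\omega T_\gamma\bigr]+o(|\alpha-1|+\omega).
\]
Now $e_1$ is $q(\gamma)/Q=1+o(1)$ times the squared distance from $F$ to the line spanned by $T_\gamma$. By the linear independence noted above,
\begin{equation}\label{e:e1}
 e_1=(1+o(1))\min_{a'}\E\bigl[\omega T^3-(\alpha-1)U_\mathrm{r}(1-T^2)-a'T\bigr]^2\ge(1+o(1))\,\omega^2\mathcal R .
\end{equation}
Asymptotic equality holds if $(\alpha-1)/\omega$ tends to the minimizing value $a_0$ of $a$ in (\ref{e:R}). By (\ref{e:deriv}), $C_*=M'(\mu^2)(1-q_0)^2\mathcal R$.

\emph{Upper bound.} Take $\alpha=1+a_0(1-q_0)\lambda^2$ and $V=\alpha U_\gamma$. For small $\lambda$, the implicit function theorem gives $(\gamma,\omega)$ near $(\mu^2,0)$ with
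\[
 \gamma=\mu^2+\lambda^2t^2/Q,\qquad\omega=(\alpha\lambda t/Q)^2\,\E\,dF/dV .
\]
Choose the hyper-parameters
\begin{equation}\label{e:tune}
 h=\alpha\mu,\qquad\beta=\alpha\lambda t/Q,\qquad\beta_m=\alpha b/\E F\quad(\beta_m=0\text{ if }b=0).
\end{equation}
Then (\ref{e:rs1}) and (\ref{e:rs2}) hold with $B=\alpha b$, $\delta=0$ and $e_2=0$. By (\ref{e:def}) and (\ref{e:e1}), $M(\gamma_*)-M(\gamma)\sim C_*\lambda^6$.

It remains to see that the equilibrium state selects this solution. If $b=0$, then $\beta_m\bar s=0$. If $b>0$, then $\beta_m\to\beta_s$, and $B=\beta_m\bar s$ maximizes
\[
 \frac1N\sum_i\log\cosh(hy_i+B)-\frac{B^2}{2\beta_m}
\]
up to $O(\beta)$. As $N\to\infty$ and then $\lambda\to0$, this function tends locally uniformly to
\[
 \E\log\frac{\cosh(\mu^2X+\mu G+B)}{\cosh B}+\Bigl[\log\cosh B-\frac{B^2}{2\beta_s}\Bigr].
\]
The first term is an expected log-likelihood, up to a constant, and is maximal only at $B=b$. The second is also maximal there. So in both cases the solutions in Lemma~\ref{l:rs} that the network approaches have $(\omega,B,Q,t)$ near $(0,b,q_0,q_0)$.

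At that point and $\beta=0$, the Jacobian of the equations is triangular. Its diagonal entries are $1$ and $1-\beta_m(1-q_0)$. The last is positive, since $q_0>m_0^2$ and $\beta_s(1-m_0^2)\le1$. Hence the nearby solution is unique, and $\ell_N\to M(\gamma_*)-M(\gamma)$.

\emph{Lower bound.} Let $\lambda\to0$ along a sequence, with hyper-parameters for which $\ell:=\liminf_N\ell_N=O(\lambda^6)$. Applying (\ref{e:compact}) along a diagonal sequence gives $\beta=o(1+h)$ and $\beta_m=O(1+h)$. In what follows $N\to\infty$ first.

We first exclude $h\to\infty$. Divide $\Phi$ by $h$, so that the new $\beta$ tends to zero, $\beta_m$ is bounded and $g\to\sgn$. The empirical law of $y$ puts uniformly little mass on short intervals. So (\ref{e:nmf}) gives $\||s'|-\one\|\to0$, with absolute values taken coordinatewise. Since $|T|$ is not constant, with high probability
\[
 \|d\|\ge\bigl\|\beta|s'|-(\lambda/\mu)|m'|\bigr\|\ge c_1(\beta+\lambda).
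\]
Write $p=\beta W_1+r$, where $r$ depends only on $\xi$ and has entries $O(1/N)$. The function $H(\cdot+r)-H(\cdot)$ is bounded, and a shift by $r$ changes the law of $y+\beta W_1$ by $O(N^{-1/2})$ in total variation. Together with (\ref{e:smooth}) and the symmetry of $W_1$, this gives $\E\Delta\le\beta^2+O(N^{-1/2})$.

By (\ref{e:diff}), $A=u-U/\mu$ is Gaussian given $(\cF,\xi)$, with standard deviation $\|d\|$. Let $\epsilon$ be a small constant times $\beta+\lambda$. The event $\{|A|\ge\epsilon,\ \Delta<\epsilon,\ |U^\circ|\le C\}$ then has probability at least $1/2$, and $A,\Delta,U^\circ$ are independent of $z_1$. On this event, $-\sgn(A)\,U/\mu\in[\epsilon/4,\epsilon/2]$ with conditional probability at least $c_1\epsilon$. In that case $2|u|>\Delta$ and $uU<0$. By (\ref{e:decide}) and (\ref{e:loss}), $\ell\ge c_1\lambda^2$, a contradiction.

So $h$ is bounded, $\beta\to0$ and $\omega\le2\beta^2\to0$. Lemma~\ref{l:rs} gives a solution with
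\[
 \bigl[M(\gamma_*)-M(\gamma)\bigr]+\bigl[M(\gamma)-\E X\sgn(U_\gamma+\delta)\bigr]\le\ell .
\]
Both brackets are nonnegative. The first gives $\gamma_*-\gamma=O(\lambda^6)$, so $e_1=O(\lambda^4)$ and $e_2=O(\lambda^6)$. The second equals $2\,\E[|T_\gamma|;\,U_\gamma\text{ between }0\text{ and }-\delta]\ge c_1\min(1,\delta^2)$, so $\delta=O(\lambda^3)$.

Suppose $\alpha$ tends to $0$, to a finite $\alpha_0>0$, or to $\infty$. Then $F/\sqrt Q$ converges in $L^2$ to a multiple of $U_\mathrm{r}$, of $\tanh\alpha_0U_\mathrm{r}$, or of $\sgn U_\mathrm{r}$, respectively. Since $e_1\to0$, we must have $\alpha\to1$. It follows that $Q,t\to q_0$ and $h=(\alpha\gamma-\beta\lambda t)/\mu\to\mu$. Then $e_2=O(\lambda^6)$ gives $\beta\sim\lambda$, and so $\omega\sim(1-q_0)\lambda^2$. Now (\ref{e:def}) and (\ref{e:e1}) apply, and
\[
 \ell\ge M(\gamma_*)-M(\gamma)\ge(C_*+o(1))\lambda^6 .\qedhere
\]
\end{proof}

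\section{Discussion}

In the infinite range model with an informative parity check, the two peaks compared in \cite{SWO} are never equal. Although the decoder reports only signs, the decision at one pixel uses the analog outputs of all the others. Optimal signs therefore require optimal analog values, and these require the output function (\ref{e:gstar}).

Theorem~\ref{t:six} nevertheless supports the practical conclusion of \cite{SWO} for a weak parity check. With the tuning (\ref{e:tune}), the network forfeits only a fraction $O(\lambda^4)$ of the gain from that channel. The constant is also small. A rough quadrature, not used in any proof, gives $C_*\approx1.5\times10^{-5}$ for $\mu=1$ and the source temperature $1/\beta_s=0.9$ of \cite{SWO}. This suggests why no difference was seen there, although our expansion gives no numerical bound at a fixed $\lambda$.

Our results concern the equilibrium state and hyper-parameters that do not depend on the observed data. For large $\beta$, an iteration may stop at other solutions of the naive mean field equation, and we have not bounded their overlap. The nearest neighbor prior also remains open.

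\begin{thebibliography}{99}
\bibitem{NW} H. Nishimori and K. Y. M. Wong, Statistical mechanics of image restoration and error-correcting codes, Phys. Rev. E \textbf{60}, 132 (1999).
\bibitem{SWO} H. Shouno, K. Wada and M. Okada, Naive mean field approximation for image restoration, arXiv:cond-mat/0204624 (2002).
\bibitem{BSY} A. J. Bray, H. Sompolinsky and C. Yu, On the `naive' mean-field equations for spin glasses, J. Phys. C \textbf{19}, 6389 (1986).
\bibitem{HT} J. J. Hopfield and D. W. Tank, Computing with neural circuits: a model, Science \textbf{233}, 625 (1986).
\bibitem{GJM} B. Ghorbani, H. Javadi and A. Montanari, An instability in variational inference for topic models, arXiv:1802.00568.
\bibitem{FMM} Z. Fan, S. Mei and A. Montanari, TAP free energy, spin glasses, and variational inference, Ann. Probab. \textbf{49}, 1 (2021), arXiv:1808.07890.
\bibitem{TAP} D. J. Thouless, P. W. Anderson and R. G. Palmer, Solution of `Solvable model of a spin glass', Phil. Mag. \textbf{35}, 593 (1977).
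\bibitem{CFM} M. Celentano, Z. Fan and S. Mei, Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization, Ann. Statist. \textbf{51}, 519 (2023).
\bibitem{Qiu} J. Qiu, Sub-optimality of the naive mean field approximation for proportional high-dimensional linear regression, arXiv:2310.09931.
\bibitem{Tal} M. Talagrand, \emph{Mean Field Models for Spin Glasses}, Vol.~I (Springer, 2011).
\bibitem{Mou} J.-C. Mourrat, Hamilton--Jacobi equations for mean-field disordered systems, Ann. H. Lebesgue \textbf{4}, 453 (2021), arXiv:1811.01432.
\bibitem{DAM} Y. Deshpande, E. Abbe and A. Montanari, Asymptotic mutual information for the balanced binary stochastic block model, Inf. Inference \textbf{6}, 125 (2017).
\bibitem{LM} M. Lelarge and L. Miolane, Fundamental limits of symmetric low-rank matrix estimation, Probab. Theory Relat. Fields \textbf{173}, 859 (2019).
\bibitem{Cha19} S. Chatterjee, A general method for lower bounds on fluctuations of random variables, Ann. Probab. \textbf{47}, 2140 (2019).
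\bibitem{Bol} E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model, Commun. Math. Phys. \textbf{325}, 333 (2014).
\bibitem{BM} M. Bayati and A. Montanari, The dynamics of message passing on dense graphs, with applications to compressed sensing, IEEE Trans. Inf. Theory \textbf{57}, 764 (2011).
\bibitem{JM} A. Javanmard and A. Montanari, State evolution for general approximate message passing algorithms, with applications to spatial coupling, Inf. Inference \textbf{2}, 115 (2013).
\bibitem{Cha14} S. Chatterjee, \emph{Superconcentration and Related Topics} (Springer, 2014).
\end{thebibliography}

\end{document}
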